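# Sharp exponents for a smooth exact penalty function with degenerate constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Huyer–Neumaier penalty function for problems with equality and bound constraints, in the form with three exponents $\alpha,\beta,\gamma$ proposed by Liu and Zhao. They proved that, for a large penalty parameter, it has no Kuhn–Tucker point at which the additional variable is positive. They assumed $\gamma>\alpha\ge2\beta\ge2$ and the Mangasarian–Fromovitz condition on a bounded set around the feasible set. We keep the boundedness and a condition that excludes stationary points of the residual away from feasibility, and we replace the Mangasarian–Fromovitz condition by a Łojasiewicz inequality of any order $\theta\in(0,1]$. For every $\theta$ and every Hölder exponent of the constraint Jacobian, we determine exactly the triples $(\alpha,\beta,\gamma)$ for which the conclusion holds for all such problems and all shift vectors. For $\gamma>\alpha\ge\beta$, under the same two standing assumptions, the inequality of order $2\beta/(\alpha+\beta)$ is necessary and sufficient for the conclusion to hold for every $C^1$ objective.

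**MSC:** 90C30; 65K05

**Keywords:** constrained minimization; exact penalty function; Łojasiewicz inequality; error bound

## 1 Introduction

A penalty function replaces a constrained problem by a problem with simple constraints only. It is exact if a finite penalty parameter suffices to recover the solutions. The classical exact penalty functions are either nonsmooth or contain derivatives of the data [2]. Huyer and Neumaier [7] avoided this choice by treating the weight $\varepsilon$ of the constraint violation as an additional variable. For the constraints $F(x)=0$, $x\in[u,v]$, Liu and Zhao [10] considered the variant
$$f(x)+\varepsilon^{-\alpha}\frac{\Delta}{1-q\Delta}+\sigma\varepsilon^\beta,\qquad \Delta=\|F(x)-\varepsilon^\gamma w\|^2 .$$
Their main result [10, Theorem 3.1] excludes Kuhn–Tucker points with $\varepsilon>0$ for large $\sigma$. It requires $\gamma>\alpha\ge2\beta\ge2$ and the Mangasarian–Fromovitz condition throughout a bounded set $D'$ containing the feasible set.

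Wang, Ma and Zhou [12] and Dolgopolik [3, 4] studied wider classes of such functions. For minimizers, they related exactness to that of nonsmooth penalty functions, and metric subregularity is shown in [3] to be sufficient. Stationary points are treated by Dolgopolik in [5], which gives necessary and sufficient conditions for an abstract parametric penalty function to have no infeasible stationary points and applies the general theory to Huyer–Neumaier functions. See [11] for stationary points of nonsmooth penalty functions. To our knowledge, the exponents that exclude such points have not been determined for degenerate constraints with a shift $w\neq0$.

This paper determines them. We use two standing assumptions, (A1) and (A2) below, both implied by the hypotheses of [10]. Suppose that $\|F\|^2$ satisfies a Łojasiewicz inequality of order $\theta\in(0,1]$ and that $F'$ is Hölder continuous with exponent $\nu\in[0,1]$, where $\nu=0$ means only $F\in C^1$. Put
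$$\mu=\begin{cases}\theta(1+\nu)&\text{if }\theta(1+\nu)\ge1,\\[1mm] \max\Big\{\dfrac1{2-\theta},\ \dfrac{2\nu}{2\nu+1-\theta(1+\nu)}\Big\}&\text{if }\theta(1+\nu)<1,\end{cases}\tag{1.1}$$
$$\beta^*=\begin{cases}\min\Big\{\dfrac{\alpha\theta}{2-\theta},\ \gamma\theta,\ 2\gamma\mu-\alpha\Big\}&\text{if }\alpha<2\gamma,\\[1mm] \gamma(\mu-1)&\text{if }\alpha=2\gamma,\\ 0&\text{if }\alpha>2\gamma.\end{cases}\tag{1.2}$$
We prove that the conclusion of Liu and Zhao holds for all such problems and all $w$ **if and only if** $\beta\le\beta^*$. For every larger positive $\beta$, some problem in at most four variables has a local minimizer with $\varepsilon>0$ for all large $\sigma$. We also find the exact range under the Mangasarian–Fromovitz condition. The simplest cases are as follows.

| Class of constraints | Exact range of positive exponents |
|---|---|
| Mangasarian–Fromovitz condition on $D'$ | $\beta\le\min\{\alpha,\gamma\}$ |
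| Lipschitz error bound, $F\in C^{1,1}$ | $\beta\le\min\{\alpha,\gamma\}$ and $\alpha\le2\gamma$ |
| Lipschitz error bound, $F\in C^1$ | $\beta\le\min\{\alpha,2\gamma-\alpha\}$ |
| $\theta=1/2$, $F\in C^{1,1}$ | $\beta\le\min\{\alpha/3,2\gamma-\alpha\}$ |

The first two terms of the minimum in (1.2) already suffice to preserve local minimizers. The third term, the jump at $\alpha=2\gamma$ and the dependence on $\nu$ come from spurious stationary points created by the shift. For $\gamma>\alpha\ge\beta$, which includes the whole range of [10], we also find the weakest possible condition on an individual constraint system.

Section 2 introduces the penalty function and the conditions on the constraints. Section 3 proves exactness and then the converse results. Section 4 contains some final remarks.

**Notation.** Norms are Euclidean, and $g_+$ is the componentwise positive part of a vector $g$. For $x$ in the box $X=[u,v]$, let $N(x)$ be the normal cone and put
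$$\chi(x,g)=\operatorname{dist}(-g,N(x)).$$
The function $\chi$ is lower semicontinuous. It is positively homogeneous and $1$-Lipschitz in $g$, and
$$\langle g,x-z\rangle\le\chi(x,g)\|x-z\|\qquad(z\in X).\tag{1.3}$$
The letter $C$ denotes positive constants that may change from line to line.

## 2 The penalty function

Let $X=[u,v]\subset\mathbb R^n$ be a box with nonempty interior, possibly unbounded. Let $f$ and $F=(F_1,\dots,F_m)$ be continuously differentiable near $X$. We consider
$$(P)\qquad \min f(x)\quad\text{s.t.}\quad x\in S:=\{x\in X\mid F(x)=0\},$$
where $S\ne\emptyset$. Fix $w\in\mathbb R^m$ and positive numbers $\alpha,\beta,\gamma,q,\bar\varepsilon$. Throughout we write
$$s=\varepsilon^\gamma,\qquad r=F(x)-sw,\qquad \rho=\|r\|,\qquad \Delta(x,\varepsilon)=\rho^2,\qquad \varphi(\Delta)=\frac{\Delta}{1-q\Delta}.$$
The penalty function of [10] is
$$f_\sigma(x,\varepsilon)=\begin{cases}f(x)&\text{if }\varepsilon=\Delta=0,\\ f(x)+\varepsilon^{-\alpha}\varphi(\Delta)+\sigma\varepsilon^\beta&\text{if }\varepsilon>0,\ \Delta<1/q,\\ +\infty&\text{otherwise,}\end{cases}$$
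and $(P_\sigma)$ is the problem of minimizing it over $X\times[0,\bar\varepsilon]$. On this set $f_\sigma$ is lower semicontinuous, and it is finite only if $x$ belongs to
$$D'=\{x\in X\mid \|F(x)\|\le q^{-1/2}+\bar\varepsilon^{\,\gamma}\|w\|\}.$$
Local minimizers are always understood to have finite value.

For $\varepsilon>0$ and $\Delta<1/q$ we have $\varphi'(\Delta)=(1-q\Delta)^{-2}$ and
$$\nabla_xf_\sigma=\nabla f(x)+F'(x)^T\lambda,\qquad \lambda:=2\varepsilon^{-\alpha}\varphi'(\Delta)\,r,\tag{2.1}$$
$$\varepsilon\,\partial_\varepsilon f_\sigma=\sigma\beta\varepsilon^\beta-\varepsilon^{-\alpha}\varphi'(\Delta)\big[\alpha\rho^2(1-q\rho^2)+2\gamma s\langle r,w\rangle\big].\tag{2.2}$$
Such a point is a Kuhn–Tucker point of $(P_\sigma)$ if $\chi(x,\nabla_xf_\sigma)=0$ and $\partial_\varepsilon f_\sigma\le0$, with equality when $\varepsilon<\bar\varepsilon$.

### 2.1 Conditions on the constraints

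The standing assumptions are the following.

- **(A1)** $D'$ is bounded.
- **(A2)** For $x\in X$ we have $\chi(x,F'(x)^Tr)>0$ if $\varepsilon=0$ and $0<\Delta\le1/q$, and also if $0<\varepsilon\le\bar\varepsilon$ and $\Delta=1/q$.

Degeneracy and smoothness are measured by $\theta\in(0,1]$ and $\nu\in[0,1]$.

- **(L$_\theta$)** There are $c,\delta>0$ such that $\chi(x,F'(x)^TF(x))\ge c\|F(x)\|^{2-\theta}$ whenever $x\in X$ and $\|F(x)\|\le\delta$.
- **(E$_\theta$)** There are $\kappa,\delta>0$ such that $\operatorname{dist}(x,S)\le\kappa\|F(x)\|^\theta$ whenever $x\in X$ and $\|F(x)\|\le\delta$.
- **(H$_\nu$)** $F'$ is $\nu$-Hölder continuous on bounded subsets of $X$. For $\nu=0$ this is automatic.

Condition (L$_1$) is the Polyak–Łojasiewicz condition on the constraints used in [6, 9]. If (A1) holds and $F$ is analytic, then (L$_\theta$) holds for some $\theta$, by the Łojasiewicz inequality of [1] applied to $\|F\|^2$ plus the indicator function of $X$. Our proofs do not use this fact.

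The Mangasarian–Fromovitz condition holds at $x\in X$ if $F'(x)$ has rank $m$ and some $p\in\ker F'(x)$ has $p_i>0$ when $x_i=u_i$ and $p_i<0$ when $x_i=v_i$. The first lemma shows that this condition implies ours, and that (A2) can be arranged by the choice of $q$ and $\bar\varepsilon$.

**Lemma 2.1.** *Assume (A1).*

*(i) If the Mangasarian–Fromovitz condition holds on $D'$, then there is $c>0$ with $\chi(x,F'(x)^T\lambda)\ge c\|\lambda\|$ for all $x\in D'$ and $\lambda\in\mathbb R^m$. In particular, (A2) and (L$_1$) hold.*

*(ii) If (L$_\theta$) holds and $q^{-1/2}\le\delta/2$, then (A2) holds once $\bar\varepsilon$ is small enough.*

*Proof.* (i) Let $g=F'(x)^T\lambda$ and $\chi(x,g)=0$. All terms of the sum $\sum_i g_ip_i=0$ are nonnegative, and $g_i=0$ if $u_i<x_i<v_i$. Hence $g=0$, and so $\lambda=0$. Thus the lower semicontinuous function $\chi(x,F'(x)^T\lambda)$ has a positive minimum on $D'\times\{\|\lambda\|=1\}$.

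(ii) The case $\varepsilon=0$ is immediate. If $\Delta=1/q$ and $s\|w\|\le q^{-1/2}/2$, then $q^{-1/2}/2\le\|F(x)\|\le\delta$. Therefore
$$\chi(x,F'(x)^Tr)\ge c\,(q^{-1/2}/2)^{2-\theta}-Cs,$$
which is positive for small $\bar\varepsilon$. ∎

Part (i) of the next lemma is the standard decrease principle of error bound theory (see [8]). Part (ii) uses linearization toward a nearest solution, a device familiar from the Levenberg–Marquardt method [13]. For $\theta=1$, compare [9].

**Lemma 2.2.** *(i) Assume (L$_\theta$) and put $\kappa=2/(c\theta)$. For $x\in X$ with $\|F(x)\|\le\delta$ and for $R>0$, there is $z\in X$ with*
$$\|z-x\|\le R,\qquad \|F(z)\|^\theta\le\max\{0,\|F(x)\|^\theta-R/\kappa\}.$$
*In particular, (E$_\theta$) holds.*

*(ii) Assume (A1) and (H$_\nu$). If $\theta=1$ or $\theta(1+\nu)>1$, then (E$_\theta$) implies (L$_\theta$).*

*Proof.* (i) Let $z$ minimize $\|F(z)\|^\theta+\|z-x\|/\kappa$ over $\{z\in X\mid\|z-x\|\le R\}$. Then
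$$\|F(z)\|^\theta\le\|F(x)\|^\theta-\|z-x\|/\kappa .$$
If $F(z)\ne0$ and $\|z-x\|<R$, the first-order condition gives
$$c\theta\le\theta\|F(z)\|^{\theta-2}\chi(z,F'(z)^TF(z))\le1/\kappa=c\theta/2,$$
which is impossible. This proves the first claim. Taking $R=\kappa\|F(x)\|^\theta$ gives (E$_\theta$).

(ii) Let $z\in S$ be nearest to $x$. Then $F'(x)(x-z)=F(x)+o(\|F(x)\|)$ uniformly as $\|F(x)\|\to0$. For $\theta=1$ this follows from uniform continuity of $F'$. In the other case the remainder is $O(\|F(x)\|^{\theta(1+\nu)})$. For small $\|F(x)\|$, (1.3) now yields
$$\tfrac12\|F(x)\|^2\le\langle F'(x)^TF(x),x-z\rangle\le\kappa\|F(x)\|^\theta\chi(x,F'(x)^TF(x)).\qquad∎$$

As an example, take the complementarity constraint $F(x)=x_1x_2=0$ on $[0,1]^2$. The Mangasarian–Fromovitz condition fails at every feasible point, and (E$_1$) fails at the origin. However, $\chi(x,F'(x)^TF(x))=F(x)\|x\|\ge\sqrt2\,F(x)^{3/2}$, so (L$_{1/2}$) holds. For large $q$ and small $\bar\varepsilon$, the results below apply to every $C^1$ objective with $(\alpha,\beta,\gamma)=(3,1,2)$.

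## 3 Exactness of the penalty function

Let $\mu$ and $\beta^*$ be given by (1.1) and (1.2). Note that $\mu>1$ exactly when $\theta(1+\nu)>1$. Since $\mu-1\le\theta$, in all cases
$$\beta^*\le\min\{\alpha\theta/(2-\theta),\ \gamma\theta\}.\tag{3.1}$$
We estimate $\partial_\varepsilon f_\sigma$ on the set of points that are approximately stationary in $x$,
$$\Sigma=\{(x,\varepsilon)\in X\times(0,\bar\varepsilon]\mid \Delta<1/q,\ \chi(x,\nabla_xf_\sigma)\le1\}.$$
This set depends on neither $\sigma$ nor $\beta$.

**Theorem 3.1.** *(a) Assume (A1), (A2), (L$_\theta$), (H$_\nu$) and $\beta^*>0$. There is a constant $C$, independent of $\sigma$ and $\beta$, such that*
$$\varepsilon\,\partial_\varepsilon f_\sigma(x,\varepsilon)\ge\sigma\beta\varepsilon^\beta-C\varepsilon^{\beta^*}\qquad\text{on }\Sigma.\tag{3.2}$$
*Hence, if $\beta\le\beta^*$ and $\sigma>C\bar\varepsilon^{\,\beta^*-\beta}/\beta$, then $(P_\sigma)$ has no Kuhn–Tucker point with $\varepsilon>0$.*

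*(b) If (A1) holds and the Mangasarian–Fromovitz condition holds on $D'$, the same conclusions hold with $\min\{\alpha,\gamma\}$ in place of $\beta^*$.*

*Proof.* **Step 1: reduction.** By Lemma 2.1, (A2) holds in both parts. Since $\nabla f$ is bounded on $D'$, (2.1) gives
$$\chi(x,F'(x)^Tr)\le C\varepsilon^\alpha(1-q\Delta)^2\le C\varepsilon^\alpha\qquad\text{on }\Sigma.\tag{3.3}$$
If $\Delta\to1/q$ along a sequence in $\Sigma$, then any limit point violates (A2). Thus $\varphi'(\Delta)$ is bounded on $\Sigma$.

If $\varepsilon\to0$ along a sequence in $\Sigma$, then any limit point $\bar x$ satisfies $\chi(\bar x,F'(\bar x)^TF(\bar x))=0$ and $\|F(\bar x)\|^2\le1/q$. By (A2), $F(\bar x)=0$. Thus $t:=\|F(x)\|$ and $\rho$ tend to zero uniformly on $\Sigma$ as $\varepsilon\to0$.

By (2.2), it suffices to prove
$$T:=\alpha\rho^2+2\gamma s\langle r,w\rangle\le C\varepsilon^{\alpha+\beta^*}\qquad\text{on }\Sigma.\tag{3.4}$$
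Since $T$ is bounded, we may assume that $\varepsilon$, $t$ and $\rho$ are as small as needed.

In part (b), Lemma 2.1(i) and (3.3) give $\rho\le C\varepsilon^\alpha$. Hence $T\le C(\varepsilon^{2\alpha}+\varepsilon^{\alpha+\gamma})$, which proves (b). For part (a), fix $H>0$ with
$$\|F(z)-F(x)-F'(x)(z-x)\|\le H\|z-x\|^{1+\nu}\qquad(x,z\in D').\tag{3.5}$$

**Step 2: the case $\mu>1$.** Here $\mu=\theta(1+\nu)$ and $\alpha\le2\gamma$. By Lemma 2.2(i), some $z\in S$ has $\|x-z\|\le\kappa t^\theta$. From (3.5), (1.3) and (3.3),
$$\langle r,F(x)\rangle\le\langle F'(x)^Tr,x-z\rangle+H\rho\|x-z\|^{1+\nu}\le C(\varepsilon^\alpha t^\theta+\rho t^\mu).\tag{3.6}$$

Suppose first that $\rho>2s\|w\|$. Then $t\le3\rho/2$ and $\langle r,F(x)\rangle\ge\rho^2/2$, so $\rho^2\le C(\varepsilon^\alpha\rho^\theta+\rho^{1+\mu})$. The last term can be absorbed because $\mu>1$ and $\rho$ is small. Thus $\rho\le C\varepsilon^{\alpha/(2-\theta)}$ and
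$$T\le(\alpha+\gamma)\rho^2\le C\varepsilon^{\alpha+\alpha\theta/(2-\theta)}.$$
Together with (3.1), this gives (3.4).

Suppose next that $\rho\le2s\|w\|$. Then $t\le Cs$. Since $s\langle r,w\rangle=\langle r,F(x)\rangle-\rho^2$, (3.6) yields
$$T=-(2\gamma-\alpha)\rho^2+2\gamma\langle r,F(x)\rangle\le-(2\gamma-\alpha)\rho^2+C\rho s^\mu+C\varepsilon^{\alpha+\gamma\theta}.$$
If $\alpha<2\gamma$, the first two terms on the right sum to at most $Cs^{2\mu}=C\varepsilon^{\alpha+(2\gamma\mu-\alpha)}$. If $\alpha=2\gamma$, they sum to at most $Cs^{1+\mu}=C\varepsilon^{\alpha+\gamma(\mu-1)}$. In both cases (3.4) follows.

**Step 3: the case $\mu\le1$.** Now $\beta^*>0$ forces $\alpha<2\gamma$. We claim that
$$t\le C\big(\varepsilon^{\alpha/(2-\theta)}+s^\mu\big).\tag{3.7}$$
This implies (3.4), because then $T\le C(t^2+s^2)\le C(\varepsilon^{2\alpha/(2-\theta)}+\varepsilon^{2\gamma\mu})$.

By (L$_\theta$) and (3.3),
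$$c\,t^{2-\theta}\le\chi(x,F'(x)^Tr)+Cs\le C(\varepsilon^\alpha+s).$$
This proves (3.7) when $\mu=1/(2-\theta)$, including the case $(\theta,\nu)=(1,0)$. In the remaining case,
$$\theta<1,\qquad \nu>0,\qquad \frac{1-\theta}\nu\ge\theta,\qquad \frac2\mu=2-\theta+\frac{1-\theta}\nu .$$
We may assume $t>2s\|w\|$, since otherwise (3.7) is clear. Then $\rho\le3t/2$.

Fix $\eta\in(0,\kappa]$ with $3H\eta^\nu\le1/(2\kappa)$, and put $R=\eta\,t^{(1-\theta)/\nu}\le\kappa t^\theta$. Lemma 2.2(i) gives $z\in D'$ with $\|z-x\|\le R$ and
$$\|F(z)\|^2\le t^2\Big(1-\frac R{\kappa t^\theta}\Big)^{2/\theta}\le t^2-\frac{Rt^{2-\theta}}\kappa .$$
On the other hand, with $h=F(z)-F(x)$, relations (1.3), (3.3) and (3.5) give
$$\|F(z)\|^2-t^2=2\langle r,h\rangle+\|h+sw\|^2-s^2\|w\|^2\ge-C\varepsilon^\alpha R-3HtR^{1+\nu}-s^2\|w\|^2 .$$
By the choice of $\eta$, we have $3HtR^\nu\le t^{2-\theta}/(2\kappa)$. Comparing the two estimates, we obtain
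$$t^{2-\theta}\le C(\varepsilon^\alpha+s^2/R).$$
So either $t^{2-\theta}\le C\varepsilon^\alpha$ or $t^{2/\mu}\le Cs^2$. This proves (3.7) and hence (3.2).

Finally, every Kuhn–Tucker point with $\varepsilon>0$ lies in $\Sigma$ and has $\partial_\varepsilon f_\sigma\le0$. For the stated $\beta$ and $\sigma$, this contradicts (3.2). ∎

The second half of the next proof is the usual error bound argument, as in [3, Theorem 3].

**Theorem 3.2.** *Assume the hypotheses of Theorem 3.1(a) with $\beta\le\beta^*$, or those of Theorem 3.1(b) with $\beta\le\min\{\alpha,\gamma\}$. For all sufficiently large $\sigma$, the local minimizers of $(P_\sigma)$ are exactly the points $(x^*,0)$ with $x^*$ a local minimizer of $(P)$.*

*Proof.* By Theorem 3.1, a local minimizer of $(P_\sigma)$ has $\varepsilon=0$. Its first component is therefore feasible and minimizes $f$ locally on $S$.

Conversely, let $x^*$ be a local minimizer of $(P)$. In case (b) put $\theta=1$. For $x\in X$ near $x^*$, a nearest point $z\in S$ has $\|z-x^*\|\le2\|x-x^*\|$, so $f(z)\ge f(x^*)$. By (E$_\theta$) and Young's inequality, for $0<\varepsilon\le\bar\varepsilon$,
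$$f(x^*)-f(x)\le C\|F(x)\|^\theta\le C(\rho^\theta+s^\theta)\le\varepsilon^{-\alpha}\rho^2+C\big(\varepsilon^{\alpha\theta/(2-\theta)}+\varepsilon^{\gamma\theta}\big).$$
The constants do not depend on $x^*$, because $f$ is Lipschitz on $D'$. The last two exponents are at least $\beta$, and $\varphi(\Delta)\ge\rho^2$. Hence $f_\sigma(x,\varepsilon)\ge f(x^*)+(\sigma-C)\varepsilon^\beta$. Also $f_\sigma(x,0)\ge f(x^*)$ near $x^*$. ∎

We turn to the converse results. The first concerns a fixed constraint system. It is in the spirit of the abstract criteria in [5], with a condition that involves only $F$ and $X$.

**Theorem 3.3.** *Assume (A1), (A2) and $\alpha\ge\beta$, and suppose that $\gamma>\alpha$ or $w=0$. Put $\theta=2\beta/(\alpha+\beta)$. The following are equivalent.*

*(i) Condition (L$_\theta$) holds.*

*(ii) For every $C^1$ objective $f$, problem $(P_\sigma)$ has no Kuhn–Tucker point with $\varepsilon>0$ when $\sigma$ is sufficiently large.*

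*If moreover $\alpha=\beta$, or (H$_\nu$) holds and $\alpha<(1+2\nu)\beta$, then both are equivalent to the error bound (E$_\theta$).*

*Proof.* If $w=0$, then $\gamma$ plays no role, so we may assume $\gamma>\alpha$. We have $2-\theta=2\alpha/(\alpha+\beta)$. For $\nu=0$ we get $\mu=1/(2-\theta)$ and $\beta^*=\beta$. Thus Theorem 3.1 shows that (i) implies (ii).

Suppose that (i) fails. There are $x^k\in X$ with $0<t_k:=\|F(x^k)\|\to0$ and
$$\chi(x^k,F'(x^k)^TF(x^k))\le k^{-2}t_k^{2-\theta}.$$
Define $\varepsilon_k$ by $\varepsilon_k^\alpha=t_k^{2-\theta}/k$. Then $\varepsilon_k\to0$ and $\varepsilon_k^\gamma=o(t_k)$. For large $k$ the vector $\lambda^k$ in (2.1) is defined, and
$$\chi(x^k,F'(x^k)^T\lambda^k)\le C\big(k^{-1}+\varepsilon_k^{\gamma-\alpha}\big)\to0 .$$
Hence there are vectors $g^k\to0$ with $-g^k-F'(x^k)^T\lambda^k\in N(x^k)$. By (2.2), $\partial_\varepsilon f_\sigma(x^k,\varepsilon_k)$ vanishes, independently of $f$, at a value $\sigma=\sigma_k$ with
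$$\beta\sigma_k=(\alpha+o(1))\,t_k^2\,\varepsilon_k^{-\alpha-\beta}=(\alpha+o(1))\,k^{(\alpha+\beta)/\alpha}\to\infty .$$

Pass to a subsequence such that $x^k\to\bar x\in S$ and the positive numbers $d_k=\|x^k-\bar x\|$ satisfy $d_{k+1}<d_k/3$. Let $\psi$ be smooth, equal to $1$ near $0$, and supported in the ball of radius $1/2$. Put
$$f(x)=\sum_k\langle g^k,x-x^k\rangle\,\psi\big((x-x^k)/d_k\big).$$
The terms have disjoint supports and their $C^1$ norms tend to zero. Therefore $f\in C^1(\mathbb R^n)$ and $\nabla f(x^k)=g^k$. Each $(x^k,\varepsilon_k)$ is a Kuhn–Tucker point of $(P_{\sigma_k})$, so (ii) fails.

The last assertion follows from Lemma 2.2, since $\theta(1+\nu)>1$ is equivalent to $\alpha<(1+2\nu)\beta$. ∎

The second converse result says that $\beta^*$ cannot be increased. All the examples have the form
$$x=(\tau,\xi,y)\in X=[0,\tau_0]\times[0,1]\times[0,\infty)^m,\qquad F(x)=y+g(\tau,\xi),\tag{3.8}$$
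with $g\in C^1$. They satisfy (A1) for all $q$, $\bar\varepsilon$ and $w$. We need two lemmas.

**Lemma 3.1.** *In (3.8), suppose that $g(\tau,1)\le0$ for all $\tau$ and that, for some $c>0$,*
$$\Gamma:=-\langle g_+,\partial_\xi g\rangle\ge c\|g_+\|^{2-\theta}\qquad\text{on }[0,\tau_0]\times[0,1].$$
*Then (L$_\theta$) holds.*

*Proof.* Let $h=\chi(x,F'(x)^TF(x))$. The cone $N(x)$ is a product, and the $y_i$-component of $F'(x)^TF(x)$ is $F_i$. So the vector with entries $|F_i|$ if $y_i>0$, and $(-F_i)_+$ if $y_i=0$, has norm at most $h$. Its $i$th entry is at least $|F_i-(g_i)_+|$. Hence $\|F-g_+\|\le h$.

If $g_+\ne0$, then $\xi<1$, and so $h\ge-\langle F,\partial_\xi g\rangle\ge\Gamma-Ch$. In all cases it follows that $\|F\|\le h+Ch^{1/(2-\theta)}$. This gives (L$_\theta$) with $\delta=1$. ∎

**Lemma 3.2.** *Fix some coordinates of $x$ at their lower bounds, and let $X_0$ be the resulting face of $X$. Suppose that $f_\sigma$ attains a finite minimum over $X_0\times(0,\bar\varepsilon]$ at a point where its partial derivatives in the fixed coordinates are positive. Then this point is a local minimizer of $(P_\sigma)$.*

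*Proof.* These derivatives stay positive nearby. Moving a nearby point to the face therefore does not increase $f_\sigma$. ∎

For $0<\nu\le1$ and $a,\xi\ge0$, put
$$G(a,\xi)=(a-\xi)(a+2\xi/\nu)^\nu .$$
For $\nu=1$ this is a polynomial. For $\nu<1$, extend it to $\mathbb R^2$ by means of a smooth angular cutoff that equals $1$ on the quadrant and is supported in directions with $a+2\xi/\nu>0$. The extension is homogeneous of degree $1+\nu$ and smooth off the origin, so its gradient is $\nu$-Hölder continuous. Differentiation and the inequality $(1+2/\nu)^\nu\le3$ give
$$\begin{aligned}&G(a,0)=a^{1+\nu},&&\partial_\xi G(a,0)=a^\nu,\\ &0\le G\le3a^\nu(a-\xi),&&\partial_\xi G\le a^\nu&&\text{for }\xi\le a,\\ &G\le0,&&\partial_\xi G\le-a^\nu&&\text{for }\xi\ge a.\end{aligned}\tag{3.9}$$

In the examples $a=\tau^M$, a power $a^b$ means $|\tau|^{Mb}$, and $a^0=1$. The even integer $M$ is so large that all such powers occurring in $f$ and $g$ are $C^2$ in $\tau$. The number $\tau_0>0$ is small, and in particular $a\le1/2$. With these conventions every example below satisfies (H$_\nu$).

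**Theorem 3.4.** *Let $\theta\in(0,1]$, $\nu\in[0,1]$ and $\alpha,\beta,\gamma>0$.*

*(a) If $\beta>\beta^*$, there are a problem (3.8) with $m\le2$, satisfying (L$_\theta$) and (H$_\nu$), and a vector $w$ with the following property. For any $q,\bar\varepsilon>0$ and all sufficiently large $\sigma$, problem $(P_\sigma)$ has a local minimizer with $\varepsilon>0$. In particular, this happens when $q$ and $\bar\varepsilon$ are chosen by Lemma 2.1(ii) so that (A2) holds. If $\nu=1$ and $\theta$ and $\alpha/\gamma$ are rational, then $f$ and $F$ can be taken to be polynomials.*

*(b) If $\beta>\min\{\alpha,\gamma\}$, there is such a problem for which the Mangasarian–Fromovitz condition holds on $D'$ whenever $q^{-1/2}+\bar\varepsilon^{\,\gamma}\|w\|<1/2$.*

*Proof.* **Case 1: $\alpha>2\gamma$.** Take $m=1$, $g=0$, $f=0$ and $w=-1$. Lemma 3.1 applies. For $\varepsilon>0$ we have $f_\sigma\ge\varepsilon^{2\gamma-\alpha}$, which tends to $+\infty$ as $\varepsilon\to0$. So $f_\sigma$ attains a finite minimum over $X\times(0,\bar\varepsilon]$, at a local minimizer of $(P_\sigma)$.

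**Case 2: $\beta>\min\{\alpha\theta/(2-\theta),\gamma\theta\}$.** Take $m=1$ and
$$g=a^{1/\theta-1}(a-\xi),\qquad f=\xi-a .$$
Where $g>0$ we have $g\le a^{1/\theta}$, and so $\Gamma=g\,a^{1/\theta-1}\ge g^{2-\theta}$. Lemma 3.1 applies. Since $f\ge0$ on $S$, it suffices to find a negative value of $f_\sigma$, for then a global minimizer has $\varepsilon>0$. Put $\xi=y=0$.

If $\beta>\gamma\theta$, take $w=1$ and $a=\varepsilon^{\gamma\theta}$. Then $f_\sigma=-\varepsilon^{\gamma\theta}+\sigma\varepsilon^\beta<0$ for small $\varepsilon$.

If $\beta>b:=\alpha\theta/(2-\theta)$, take $w=0$ and $a=\varepsilon^b/4$. For small $\varepsilon$ we have $\varphi(\Delta)\le2\Delta$, and so $f_\sigma\le-\varepsilon^b/8+\sigma\varepsilon^\beta<0$.

With $\theta=1$ this example also proves (b). Indeed, $F=y+a-\xi$ has nonzero gradient, and $|F|<1/2$ implies $\xi<1$ or $y>0$. Choose $p_\tau$ with the required sign. Choose $p_\xi$ large and positive if $\xi<1$, and negative if $\xi=1$. With $p_y=p_\xi-a'(\tau)p_\tau$, the vector $p$ has the required properties.

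It remains to treat $\alpha<2\gamma$ with $\beta>2\gamma\mu-\alpha$, and $\alpha=2\gamma$ with $\beta>\gamma(\mu-1)$. If $(\theta,\nu)=(1,0)$, we replace $\nu$ by a small positive number. This preserves these strict inequalities and makes $\mu>1$. Two cases are left.

**Case 3: $\mu=\theta(1+\nu)>1$.** Put
$$(j,b)=(0,\ 2\mu-\alpha/\gamma)\ \text{ if }\alpha<2\gamma,\qquad (j,b)=(1,\ \mu-1)\ \text{ if }\alpha=2\gamma .$$
Then $0<\gamma b<\beta$ and $\alpha/\gamma+b>2$. Also $K:=(2\mu+1)/b>1+j$. With $z=a^{1/\theta}$, take
$$g_1=a^{1/\theta-1}(a-\xi),\qquad g_2=G(a,\xi),\qquad f=-Kz^b,\qquad w=(1,-j).$$
Since $\nu>1/\theta-1$, we can choose $\tau_0$ so that $3a^\nu\le a^{1/\theta-1}$. For $\xi\ge a$ we have $g_+=0$. For $\xi<a$, (3.9) gives $0\le g_2\le g_1$ and
$$\Gamma\ge g_1\big(a^{1/\theta-1}-a^\nu\big)\ge\tfrac23\,g_1^{2-\theta}.$$
So Lemma 3.1 applies.

On the face $\xi=y_1=y_2=0$ we have $F=(z,z^\mu)$ and, for $\varepsilon>0$,
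$$f_\sigma-j=-Kz^b+\Psi+\sigma\varepsilon^\beta,$$
where
$$\Psi:=\varepsilon^{-\alpha}\varphi\big((z-s)^2+(z^\mu+js)^2\big)-j\ \ge\ \varepsilon^{-\alpha}(z-s)^2 .$$
At $z=s$ we have $\Psi=(1+j+o(1))s^b$ as $\varepsilon\to0$. For $j=1$ this follows from $\Psi=(1+s^b)^2(1+O(s^2))-1$ and $b\le1$. Since $K>1+j$ and $\beta>\gamma b$, the infimum of $f_\sigma-j$ over the face, with $\varepsilon>0$, is negative.

Every point of the face with $\varepsilon>0$ and $f_\sigma-j<0$ satisfies
$$z>0,\qquad \sigma\varepsilon^\beta\le K,\qquad (z-s)^2\le K\varepsilon^\alpha z^b\le K\max\{z,s\}^{\alpha/\gamma+b}.\tag{3.10}$$
If $\varepsilon\to0$ along such points, then $z\to0$ and $f_\sigma-j\to0$. A minimizing sequence therefore stays away from $\varepsilon=0$, and the infimum is attained.

Consider these minimizers as $\sigma\to\infty$. By (3.10), $\varepsilon\to0$ and $z\to0$. Since $\alpha/\gamma+b>2$, also $z/s\to1$. Consequently,
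$$\lambda_2z^\mu=2\varphi'(\Delta)\,\varepsilon^{-\alpha}(z^\mu+js)z^\mu=(2+o(1))z^b .$$
For large $\sigma$ we have $0<\tau<\tau_0$, so the derivative in $z$ vanishes:
$$\lambda_1z=Kb\,z^b-\mu\lambda_2z^\mu=(1+o(1))z^b .$$
Thus $\partial_{y_i}f_\sigma=\lambda_i>0$ for $i=1,2$. By (3.9),
$$a\,\partial_\xi f_\sigma=-\lambda_1z+\lambda_2z^\mu=(1+o(1))z^b>0 .$$
Lemma 3.2 gives the required local minimizer.

**Case 4: $\theta<1$ and $\theta(1+\nu)\le1$.** Here $\mu\le1$, so $\beta>2\gamma\mu-\alpha$ holds also when $\alpha=2\gamma$. If $\nu<(1-\theta)/(2-\theta)$, we increase $\nu$ to this value. This leaves $\mu$ unchanged and keeps $\theta(1+\nu)\le1$. Put
$$k=\frac\nu{1-\theta},\qquad l=\frac{k+\nu-1}2 .$$
The two bounds on $\nu$ give $k+\nu\ge1$ and $k\le1+\nu$. Hence
$$0\le l\le\nu,\qquad (l+1)(1-\theta)\ge l,\qquad 2l+1=k+\nu=k(2-\theta),\qquad l+1=k/\mu\ge k .$$
Choose $e$ with $\max\{\gamma\mu,\alpha/2\}<e<(\alpha+\beta)/2$, and put $b=2-\alpha/e\in(0,2)$. Take
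$$g_1=3a^l(2a-\xi),\qquad g_2=a^k+G(a,\xi),\qquad f=-a^{kb},\qquad w=(1,0).$$

We check Lemma 3.1. For small $\tau_0$ we have $g(\tau,1)\le0$. For $\xi\le a$, (3.9) gives $0\le g_2\le4a^k$, $\|g_+\|\le10a^k$ and
$$\Gamma\ge9a^{2l+1}-4a^{k+\nu}=5a^{k(2-\theta)}.$$
For $\xi\ge a$ we have $(g_1)_+\le3a^{l+1}$ and $(g_2)_+\le a^k$, so
$$\Gamma\ge3a^l(g_1)_++a^\nu(g_2)_+\ge(g_1)_+^{2-\theta}+(g_2)_+^{2-\theta}.$$
Thus (L$_\theta$) holds.

On the face $\xi=y_2=0$ we have $F=(y_1+6a^{l+1},\ a^k+a^{1+\nu})$, and $a^k\le F_2\le2a^k$. Since $e>\gamma\mu$,
$$a^k\le\varepsilon^e\quad\Longrightarrow\quad 6a^{l+1}\le6\varepsilon^{e/\mu}<s\qquad\text{for small }\varepsilon.\tag{3.11}$$
Fix $\eta\in(0,1)$ with $8\eta^2<\eta^b$. For small $\varepsilon$, the point with $a^k=\eta\varepsilon^e$ and $y_1=s-6a^{l+1}$ lies on the face. Since $eb=2e-\alpha<\beta$, at this point
$$f_\sigma\le(8\eta^2-\eta^b)\,\varepsilon^{2e-\alpha}+\sigma\varepsilon^\beta<0 .$$

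So the minimum of $f_\sigma$ over the face, with $\varepsilon\in[0,\bar\varepsilon]$, is negative. At a minimizer $a>0$, hence $F_2>0$ and $\varepsilon>0$. Negativity also gives $\sigma\varepsilon^\beta\le1$ and $\varepsilon^{-\alpha}a^{2k}\le a^{kb}$. The latter inequality says that $a^k\le\varepsilon^e$. For large $\sigma$, (3.11) and minimality in $y_1$ therefore give $r_1=0$. Hence $\lambda_1=0$ and
$$\partial_{y_2}f_\sigma=\lambda_2>0,\qquad \partial_\xi f_\sigma=\lambda_2a^\nu>0 .$$
Lemma 3.2 applies again.

Finally, let $\nu=1$ and let $\theta$ and $\alpha/\gamma$ be rational. In Case 4 choose $\alpha/e$ rational. Then all powers of $a$ in $f$ and $g$ have rational exponents, and a suitable $M$ makes the data polynomial. ∎

By Lemma 2.2, the error bound (E$_\theta$) may replace (L$_\theta$) in Theorem 3.1 when $\theta(1+\nu)>1$. At $\theta(1+\nu)=1$ with $\nu>0$, this fails for every choice of exponents.

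**Proposition 3.1.** *Let $0<\nu\le1$, $\theta=1/(1+\nu)$ and $\alpha,\beta,\gamma,q,\bar\varepsilon>0$. There is a problem satisfying (A1), (A2), (E$_\theta$) and (H$_\nu$), with $w=0$, such that $(P_\sigma)$ has a local minimizer with $\varepsilon>0$ for every $\sigma>0$.*

*Proof.* In (3.8) take $m=1$, $g=G(a,\xi)$ and $f=-a^{\beta/(\alpha+\beta)}$.

If $\xi\ge a$, replacing $y$ by $-G$ gives a feasible point at distance $|F|$. If $\xi<a$, then $G\ge(a-\xi)^{1+\nu}$, so the feasible point $(\tau,a,0)$ is at distance at most $F+F^\theta$. Thus (E$_\theta$) holds.

At an infeasible point, a change of $y$ decreases $|F|$ to first order, unless $y=0$ and $\xi<a$. In that case $\partial_aG>0$, and decreasing $\tau$ does so. Thus (A2) holds.

On the face $\xi=y=0$, take $a^{2+2\nu}=\varepsilon^{\alpha+\beta}$. For small $\varepsilon$,
$$f_\sigma\le-\varepsilon^{\beta/(2+2\nu)}+(\sigma+2)\varepsilon^\beta<0 .$$
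A minimizer over the face therefore has $a>0$, $\varepsilon>0$ and $\lambda>0$. Since $\partial_yf_\sigma=\lambda$ and $\partial_\xi f_\sigma=\lambda a^\nu$, Lemma 3.2 applies. ∎

## 4 Concluding remarks

Under (A1) and (A2), Theorems 3.1 and 3.4 give the exact range of exponents for every Łojasiewicz order and every Hölder exponent of the Jacobian. The range is the same whether one wants to exclude all Kuhn–Tucker points with $\varepsilon>0$ or only such local minimizers. In the range considered by Liu and Zhao, Theorem 3.3 replaces the Mangasarian–Fromovitz condition by a necessary and sufficient one. For instance, if $\gamma>\alpha=2\beta$ and $F\in C^{1,1}$, that condition is the Hölder error bound of order $2/3$.

The sharpness of $\beta^*$ refers to the whole class of problems and shifts, and our examples use active bounds. A particular pair $(F,w)$ may admit more exponents. When $w\ne0$ and $\gamma\le\alpha$, we have not obtained a necessary and sufficient condition for an individual pair.
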